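\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
{\theoremstyle{remark} \newtheorem{remark}[theorem]{Remark}}
{\theoremstyle{definition} \newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}{Algorithm}}
\newenvironment{proofof}[1]{\begin{proof}[Proof of #1]}{\end{proof}}

\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\real}{Re}
\DeclareMathOperator{\poly}{poly}
\newcommand{\e}{\epsilon}
\newcommand{\ld}{\lambda}
\newcommand{\dt}{\delta}
\newcommand{\Dt}{\Delta}
\newcommand{\tht}{\theta}
\newcommand{\vth}{\vartheta}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\tw}{\tilde w}
\newcommand{\hPsi}{\widehat\Psi}
\newcommand{\Q}{\mathcal Q}
\newcommand{\D}{\mathcal D}
\newcommand{\score}{\mathsf{Score}}

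\title{Learning the Heavy Constituents of an Arbitrary Mixture\\ over a Large Discrete Domain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\sloppy
\maketitle

\begin{abstract}
We determine how long the documents of a corpus must be for its popular topics to be
learnable when the number of other topics is {\em unlimited}. A document consists of $m$
independent samples from a distribution on $[n]$, which is itself drawn from an unknown
mixture. Rabani, Schulman and Swamy showed that for mixtures of $k$ distributions the
least sufficient {\em aperture} $m$ is $2k-1$. We let the mixture be arbitrary. The learner
must list, up to total variation distance $\e$, every constituent of weight at least $w$,
and may not list a distribution whose $\e$-neighborhood weighs less than $w/2$.

We prove that over large domains the least aperture at which this is possible is
\[
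\Theta\Bigl(n^{1/3}\,\e^{-2/3}\ln^{2/3}(1/w)\Bigr).
\]
For every larger aperture up to $n$, we determine the required sample size up to a constant
in the exponent and a factor $n\ln n$. For fixed $w$ and $\e$ it is $\exp(\Theta(n/m^2))$
up to polynomial factors, and our algorithm then runs in comparable time.

The algorithm counts repeated words. Its analysis rests on the fact that, in the birthday
problem, every distribution behaves exactly like a mixture of uniform distributions. The
lower bounds show that a mixture of Dirichlet priors can imitate a heavy constituent.
\end{abstract}

\section{Introduction}\label{intro}
We study the problem of learning the {\em heavy} constituents of a mixture of arbitrarily
many distributions over a large domain $[n]=\{1,\dots,n\}$. In the language of topic
models, $[n]$ is a vocabulary and the constituents are topics. A document, or
{\em $m$-snapshot}, is produced by drawing a topic from the mixture and then drawing $m$
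independent words from that topic. The number $m$ is called the {\em aperture}.

Rabani, Schulman and Swamy~\cite{RSS14} proved that a mixture of $k$ topics can be learned
with aperture $2k-1$, whatever the size of the vocabulary, and that aperture $2k-2$ is not
enough. The number $k$ counts every topic, however rare. A corpus may well have a few
popular topics and an enormous number of marginal ones, in the extreme a new one for each
remaining document. Suppose that we want only the topics of weight at least $w$, of which
there are at most $1/w$. {\em What aperture is needed to learn them if nothing is known
about the rest?}

We ask for a list of distributions with two properties. Every constituent of weight at
least $w$ is within total variation distance $\e$ of an entry, and the constituents within
distance $\e$ of any entry have total weight at least $w/2$. We call such a list a
{\em $(w,\e)$-summary}. The second property excludes spurious topics. It has to refer to
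neighborhoods, because a sample of bounded size cannot tell a heavy constituent from a
sufficiently tight cluster of light ones.

There are two natural guesses. One is that $1/w$ takes over the role of $k$, so that the
aperture remains independent of $n$. The other is that each document must now be long
enough to be tested against a proposed topic on its own, which takes about $\sqrt n/\e^2$
words~\cite{Pan08}. Both guesses are wrong.

\paragraph{Our results.}
Let $w\le\frac12$ and $\e\le\frac1{32}$, and write $\ld=\ln(1/w)/\e$. Suppose that $n$ is at
least a large constant times $\ln(1/w)/\e^2$. We show that the least aperture at which a
$(w,\e)$-summary of every mixture can be learned is, up to absolute constant factors,
\begin{equation}\label{mstar}
m^*=(n\ld^2)^{1/3}.
\end{equation}
For apertures between a constant times $m^*$ and $n$, we show that the number $N$ of
documents required satisfies
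\begin{equation}\label{sampsize}
\tfrac13\,e^{\Omega(S(m))}\ \le\ N\ \le\ n\ln n\cdot e^{O(S(m))},
\qquad\text{where}\quad
S(m)=\frac{n\ld^2}{m^2}+\Bigl(\frac{n\ld^4}{m^2}\Bigr)^{1/3}+\ln\frac1w .
\end{equation}
Theorem~\ref{mainthm} gives the upper bounds and Theorem~\ref{lbthm} the lower bounds. No
separation or rank condition is assumed. The summary has at most $2/w$ entries and comes
with estimates of the weights.

For fixed $w$ and $\e$ the picture is as follows. Below aperture $\Theta(n^{1/3})$ the task
is impossible even with infinitely many documents. In fact, at aperture $o(n^{1/3})$, a
corpus in which one topic accounts for $99\%$ of the documents can have exactly the same
distribution as a corpus in which almost no document comes from a topic near it. Above the
threshold, $\exp(\Theta(n/m^2))$ documents are necessary and sufficient, up to polynomial
factors. Hence a polynomial sample size is possible if and only if
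$m=\Omega(\sqrt{n/\ln n})$, and then our algorithm also runs in polynomial time. When $w$
and $\e$ vary with $n$, our upper bound concerns only aperture and sample size, since the
algorithm then searches a grid. We do not determine the optimal aperture for domains
smaller than $\ln(1/w)/\e^2$.

\medskip
We next outline the argument. The main task is to estimate how much weight the mixture puts
at a given candidate distribution. Splitting items reduces this to the case where the
candidate is the uniform distribution $u$ (Section~\ref{algo}). We then need a statistic of
one document whose expectation is nearly $1$ under $u$, nearly $0$ under every distribution
far from $u$, and essentially between $0$ and $1$ under all others.

As in~\cite{RSS14}, the problem is solved in one dimension. Projecting onto a few lines
is of no use here, because the light constituents may span the whole simplex. We use the
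birthday problem instead. Every $p$ has a random ``effective support size'' $R\in[n]$,
such that the time of the first repeated word has the same law under $p$ as under the
uniform distribution on $R$ words (Lemma~\ref{birthday}). The $m$-snapshots determine the
first $m-1$ moments of $1/R$, and if $p$ is $\e$-far from $u$ then $1/R-1/n=\Omega(\e^2/n)$
with high probability. This explains the cube root. Fewer than $m/2$ of the possible values
of $1/R$ exceed $2/m$, so a polynomial can afford to vanish at all of them. On the remaining
interval, of length $2/m$, degree $m/2$ resolves distances of order $1/m^3$ from an endpoint.
Thus $m^3$ should be about $n/\e^2$. In Section~\ref{onedim} we carry out a version of this
plan that also controls the variance of the statistic.

For the lower bounds (Section~\ref{lbound}), we draw the light constituents from symmetric
Dirichlet distributions. The probability of any document is then a rational function of the
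concentration parameter, and its value at infinity is the probability under $u$.
Extrapolating to infinity produces two mixtures with the same documents, only one of which
has $u$ as a heavy constituent. Such priors are a standard model of word burstiness in
text~\cite{MKE05}.

\paragraph{Related work.}
The sample size in~\cite{RSS14} was improved, and its dependence on the separation of the
constituents removed, in~\cite{LRSS15,GMSR20,FL23}. Identifiability from grouped samples
is studied in~\cite{VS19,VS22}. These results bound the aperture in terms of the number of
{\em all} constituents or, in~\cite{LRSS15}, by a polynomial in the dimension of their span.
In our setting the former is unbounded and the latter can be $n$.

Qiao and Valiant~\cite{QV18} learn a distribution from batches of which a small fraction is
arbitrary. List-decodable learning~\cite{CSV17} allows most of the data to be arbitrary.
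In these models a heavy constituent is promised to exist, and a list may contain spurious
entries. Our results give the cost of dropping the promise and excluding such entries. The
closest formulation we know is the heavy-hitter reconstruction of Chen et
al.~\cite{CDHNSY25}, who recover the dense regions of an arbitrary distribution on a
high-dimensional torus from its Fourier coefficients.

Two existing methods yield upper bounds for our problem. Testing each document separately
takes aperture $\Theta(\sqrt{n\ln(1/w)}/\e^2)$~\cite{Pan08,DGPP18}, which is the point at
which $S(m)$ falls to $O(\ln(1/w))$. Less obviously, one can use quantum algorithms. The
acceptance probability of a quantum tester that makes $T$ queries to a table of samples
from $p$ is a bounded polynomial in $p$ of degree at most $2T$~\cite{BBCMW01}, and hence is
the expectation of a statistic of a $2T$-snapshot. Quantum identity testers with about
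$n^{1/3}$ queries appear in~\cite{BHH11,CFMW10}. The best bound we know is
$O(\min\{n^{1/3}\e^{-4/3},\,n^{1/2}\e^{-1}\})$, due to Canonne, Kothari and
O'Donnell~\cite{CKO24}, who conjecture that it is optimal. The exponent $1/3$ is that of the
collision problem~\cite{BHT98,AS04,Kut05,Zha12}, and for {\em constant} $w$ and $\e$ the
threshold $n^{1/3}$ can be extracted from this literature. To our knowledge, the dependence
on $\e$ and $w$ in \eqref{mstar} and the tradeoff \eqref{sampsize} are new. In particular,
we obtain a bounded polynomial for identity testing of degree $O(n^{1/3}\e^{-2/3})$. So the
conjecture of~\cite{CKO24} cannot be proved just by bounding the degree of the acceptance
probability as a function of $p$.

Several of our tools are borrowed. The reduction to the uniform distribution is
Goldreich's~\cite{Gol16}, and is close to the isotropy reduction of~\cite{RSS14}.
Lemma~\ref{birthday} is the dual form of a classical principle on the extrema of symmetric
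multi-affine functions~\cite{Kei67}. Finding candidates by conditioning is in the spirit of
correlation rounding~\cite{BRS11}. Poissonization, polynomial estimators and moment-matching
lower bounds are surveyed in~\cite{WY20}. Our Dirichlet priors are a continuous counterpart
of Zhandry's small-range distributions~\cite{Zha12}, and our second family of priors is
Paninski's~\cite{Pan08}.

\section{Preliminaries}\label{prelim}

\subsection{Mixture sources, snapshots, and summaries}
We write $\Dt^{n-1}$ for the simplex of distributions on $[n]$,
$\dtv(p,q)=\frac12\|p-q\|_1$, and $B(q,\e)=\{p:\dtv(p,q)\le\e\}$. Inequalities between
vectors are coordinate-wise. A {\em mixture source} is a Borel probability measure $\vth$ on
$\Dt^{n-1}$; the $k$-mixture sources of~\cite{RSS14} are those supported on $k$ points. An
{\em $m$-snapshot} from $\vth$ is a sample from the distribution
$D^\vth=\int p^{\otimes m}\,d\vth(p)$ on $[n]^m$. A constituent $p$ is {\em heavy} if
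$\vth(\{p\})\ge w$.

\begin{definition}
A finite set $P\subseteq\Dt^{n-1}$ is a {\em $(w,\e)$-summary} of $\vth$ if
(i) every heavy constituent lies in $B(q,\e)$ for some $q\in P$; and
(ii) $\vth(B(q,\e))\ge w/2$ for every $q\in P$.
\end{definition}

Throughout, $L=\ln(1/w)$ and $\ld=L/\e$, and we assume that
\[
0<w\le\tfrac12,\qquad 0<\e\le\tfrac1{32},\qquad n\ge L/\e^2 .
\]
The quantities $m^*$ and $S(m)$ are defined by \eqref{mstar} and \eqref{sampsize}. Since
$n\ge\ld$, we have
\begin{equation}\label{sizes}
L\le\ld\le m^*,\qquad\text{and}\qquad S(m)\le 3m^*\quad\text{for all } m\ge m^*.
\end{equation}
Asymptotic notation hides absolute constants, except where $w$ and $\e$ are said to be
fixed. Running time is measured in operations on real numbers. The standard probabilistic
facts that we use are collected in Appendix~\ref{probinfo}.

\subsection{Extrapolation of rational functions}
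The next lemma is the dual form of the Bernstein--Walsh inequality for an interval. We write
$\|\tau\|$ for the total variation norm of a signed measure $\tau$.

\begin{lemma}\label{extrap}
Let $\pi_1,\dots,\pi_d<a<b$. There is a signed measure $\tau$ on $[a,b]$ with
\[
\|\tau\|\le\exp\biggl(2\sum_{l=1}^d\sqrt{\frac{a-\pi_l}{b-a}}\biggr)
\]
such that $\int f\,d\tau=f(\infty)$ for every $f(\tht)=F(\tht)/\prod_l(\tht-\pi_l)$, where $F$
is a real polynomial of degree at most $d$. In particular, $\tau([a,b])=1$.
\end{lemma}

\begin{proof}
The map $\tht(z)=\frac{a+b}2-\frac{b-a}4(z+\frac1z)$ takes the unit circle onto $[a,b]$. It
takes the open unit disc conformally onto the rest of the Riemann sphere, with
$\tht(0)=\infty$. We have $\pi_l=\tht(z_l)$, where $z_l=e^{-x_l}$, $x_l>0$ and
$\cosh x_l=1+2\frac{a-\pi_l}{b-a}$. Hence $x_l\le2\sqrt{(a-\pi_l)/(b-a)}$. The function
$f(\tht(z))\prod_l\frac{z-z_l}{1-z_lz}$ is analytic on the closed disc, and the product has
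modulus $1$ on the circle. By the maximum principle,
$|f(\infty)|\le e^{\sum_lx_l}\max_{[a,b]}|f|$. The Hahn--Banach and Riesz theorems now
represent the functional $f\mapsto f(\infty)$ by a measure of norm at most $e^{\sum_l x_l}$.
\end{proof}

\section{Our algorithm}\label{algo}
A randomized map $T$ from $[n]$ to $[n']$ acts linearly on distributions. Applied
independently to each word, it turns a snapshot from $p$ into a snapshot from $Tp$. We use
such a map to make a candidate uniform.

\begin{lemma}[\cite{Gol16}]\label{flatten}
For every $q\in\Dt^{n-1}$ and every integer $n'\ge4n$, there is a randomized map $T_q$ from
$[n]$ to $[n']$ such that $T_qq$ is uniform and $\dtv(T_qp,T_qq)\ge\frac13\dtv(p,q)$ for all
$p$.
\end{lemma}

\begin{proof}
Let $b_i=\frac{n'}2(q_i+\frac1n)$, so that $b_i\ge2$ and $\sum_ib_i=n'$. Reserve
$\lfloor b_i\rfloor$ elements of $[n']$ as copies of item $i$. Given an input, first replace
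it with probability $\frac12$ by a uniform element of $[n]$. If the result is $i$, output a
uniform copy of $i$ with probability $\lfloor b_i\rfloor/b_i\ge\frac23$, and otherwise a
uniform unreserved element. (If all elements are reserved, every $b_i$ is an integer.)
Under $q$ each copy has probability $1/n'$, and therefore so does each unreserved element.
The copies of $i$ contribute at least $\frac13|p_i-q_i|$ to $\|T_qp-T_qq\|_1$.
\end{proof}

\paragraph{Algorithm overview.}
We say that $q$ {\em covers} $p$ if $p\le(1+\dt)q$, where $\dt$ is specified below. This
implies $\dtv(p,q)\le\dt$. The algorithm first builds a set of candidates that covers every
heavy constituent. This stage is easy, because spurious candidates are allowed. It then
gives each candidate $q$ a score. Up to a small error, the score is at least the weight of
any constituent covered by $q$, and at most the weight of a small ball around $q$. Only this
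stage needs a large aperture. Finally, it keeps a well-separated set of candidates with high
scores.

\medskip\hrule
\begin{algorithm}\label{mainalg}
Input: $m$-snapshots from a source $\vth$ on $[n]$, and parameters $w,\e$.

\noindent Output: a $(w,\e)$-summary $P$, with a weight $\tw_q$ for each $q\in P$.

\noindent Define $\eta=(\e/36)^2$, $\ell=\lceil\log_4(32/w)\rceil$,
$n'=\max\{4n,\lceil\eta^{-1}\ln(32/w)\rceil\}$, and
\[
t_0=\min\Bigl\{\frac m{24},\ (mn\ld)^{1/3},\ \frac{\sqrt{nL}}\e\Bigr\},
\qquad
\dt=\frac w{16}\Bigl(\frac{2\ell}\eta+\frac L{\e^2}\Bigr)^{-1}.
\]
\begin{itemize}
\item[A1.] {\bf Generating candidates.} Obtain a finite set $\Q\subseteq\Dt^{n-1}$ from
Lemma~\ref{cands}.
\item[A2.] {\bf Scoring.} Draw $N$ fresh snapshots $x^1,\dots,x^N$. For each $q\in\Q$, let
$\tw_q$ be the median-of-means estimate (Lemma~\ref{mom}) computed from
$\score(q,x^1),\dots,\score(q,x^N)$.
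\item[A3.] {\bf Pruning.} Start with $P=\emptyset$ and scan the candidates with
$\tw_q\ge3w/4$ in order of decreasing score. Add $q$ to $P$ if its distance from every
current member of $P$ exceeds $2\e/3$.
\end{itemize}
\noindent{\bf Algorithm $\score(q,x)$.} Apply $T_q$ to each word of $x$. Return the output
of Algorithm~\ref{bdayalg} (Section~\ref{onedim}) on the resulting snapshot over $[n']$, with
parameters $\eta,\ell,t_0$.
\end{algorithm}
\hrule

\section{Analysis}\label{analysis}

\begin{theorem}\label{mainthm}
There is an absolute constant $C\ge1$ such that the following hold whenever $Cm^*\le m\le n$.

\noindent
(i) Using $n\ln n\cdot e^{O(S(m))}$ $m$-snapshots from any source $\vth$,
Algorithm~\ref{mainalg} returns, with probability at least $\frac23$, a $(w,\e)$-summary $P$
with $|P|\le2/w$. Moreover, for every heavy $p$ there is a $q\in P$ with $\dtv(p,q)\le\e$ and
\[
\vth(\{p\})-\frac w4\ \le\ \tw_q\ \le\ \vth(B(q,\e))+\frac w4 .
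\]
(ii) If $w$ and $\e$ are fixed and $n$ is large enough, the same guarantee holds with sample
size and running time $n^{O(1)}e^{O(n/m^2)}$.
\end{theorem}

The range of $m$ contains $\lceil Cm^*\rceil$ as soon as $n\ge C^2L/\e^2$. The proof has two
ingredients. Lemma~\ref{cands} supplies the candidates, from a grid for part (i) and from
the data for part (ii). Lemma~\ref{scorelem} describes the mean and the second moment of
$\score$. It is a consequence of Theorem~\ref{onedthm}, which is proved in the next section.

\begin{lemma}\label{cands}
(i) There is a set $\Q$ with $\ln|\Q|=O(n(\ln n+L))$ that covers every $p\in\Dt^{n-1}$.

\noindent
(ii) For fixed $w$ and $\e$, one can compute in time $n^{O(1)}$, from $n^{O(1)}$ snapshots of
constant aperture, a set $\Q$ that covers every heavy constituent with probability at least
$0.9$.
\end{lemma}

\begin{proof}
For (i), let $M=\lceil2n/\dt\rceil$ and take all distributions whose entries are multiples
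of $1/M$. For any $p$ there are integers $a_i\ge(M-n)p_i$ with sum $M$, and $q=a/M$ satisfies
$p\le\frac M{M-n}q\le(1+\dt)q$. There are at most $(M+1)^n$ candidates, and
$1/\dt=O(L/(w\e^2))=O(n/w)$.

For (ii), let $\rho=\dt/4$ and $h=\lceil2L/\rho\rceil$. For a string $s$ of length at most
$h+1$, let $\pi(s)$ be the probability that a snapshot begins with $s$, and let
$\tilde\pi(s)$ be the empirical frequency of this event. For each $s$ of length at most $h$
with $\tilde\pi(s)>0$, include in $\Q$ the distribution $q^s$ with
\[
q^s_i\ \propto\ (1+\rho)^2\,\frac{\tilde\pi(si)}{\tilde\pi(s)}+\frac\rho n .
\]
The normalizing constant is $(1+\rho)^2+\rho\le1+\dt$.

Fix a heavy $p$, and call item $i$ {\em visible} if $p_i\ge\rho/n$. Starting from the empty
string $s$, repeatedly append a visible item $i$ with $p_i>(1+\rho)\pi(si)/\pi(s)$, as long
as one exists. The quantity $w\prod_lp_{s_l}/\pi(s)$ starts at $w$, grows by a factor greater
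than $1+\rho$ at each step, and never exceeds $1$. So the process ends with $|s|\le h$. For
the final $s$ and every visible $i$, both $\pi(s)$ and $\pi(si)$ are at least
$w(\rho/n)^{h+1}$. Over all heavy $p$ there are at most $(n+1)/w$ such strings. By
Lemma~\ref{chernoff}, with $n^{O(1)}$ snapshots all their probabilities are estimated within
a factor $\sqrt{1+\rho}$, with probability at least $0.9$. In that event
$p_i\le(1+\rho)^2\tilde\pi(si)/\tilde\pi(s)$ for every visible $i$, so $q^s$ covers $p$.
\end{proof}

\begin{lemma}\label{scorelem}
Let $Cm^*\le m\le n$, where $C$ is a sufficiently large absolute constant. For every $q$ there
is a continuous function $\psi_q:\Dt^{n-1}\to[0,1]$ such that for every $p$:

\noindent (i) $\psi_q(p)\le w/16$ if $\dtv(p,q)>\e/3$;

\noindent (ii) $\psi_q(p)\ge1-w/16$ if $q$ covers $p$;

\noindent (iii) for $x\sim p^{\otimes m}$, the mean of $\score(q,x)$ is within $w/16$ of
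$\psi_q(p)$, and its second moment is $e^{O(S(m))}$.
\end{lemma}

\begin{proof}
Apply Theorem~\ref{onedthm} on the domain $[n']$, and put $\psi_q(p)=\psi(T_qp)$. In case (i),
Lemma~\ref{flatten} shows that $T_qp$ is at distance at least $\e/9=4\sqrt\eta$ from uniform.
Hence $\psi_q(p)\le4^{-\ell}+e^{-\eta n'}\le w/16$. In case (ii), every entry of $T_qp$ is at
most $(1+\dt)/n'$, so $n'\|T_qp\|_2^2-1\le\dt$. Since $t_0^2/n'\le L/\e^2$, the claim follows
from the choice of $\dt$.

For (iii), note that $n'=\Theta(n)$ and $\ell^2/\eta=O(\ld^2)$. The quantities $\beta$ and
$\gamma$ of Theorem~\ref{onedthm} therefore satisfy
\[
\beta=O\Bigl(\frac{n\ld^2}{t_0^2}\Bigr)=O(S(m)),
\qquad
\gamma=O\Bigl(\frac{(mn\ld)^{4/3}}{m^2n}\Bigr)=O(S(m)).
\]
Indeed, the three possible values of $t_0$ give the three terms of $S(m)$, and the bound on
$\gamma$ is the middle term. This bounds the second moment. By \eqref{sizes}, the bias is at
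most $2e^{O(m^*)-m/4}$, which is at most $w/16$ when $C$ is large.
\end{proof}

\begin{proofof}{Theorem~\ref{mainthm}}
By Lemmas~\ref{scorelem}(iii) and~\ref{mom}, we can take $N=w^{-2}e^{O(S(m))}\ln(10|\Q|)$ so
that, with probability at least $0.9$, every $\tw_q$ is within $w/8$ of the mean of
$\score(q,x)$ for $x\sim D^\vth$. Condition on this event, and on the event that $\Q$ covers
all heavy constituents. Then $|\tw_q-\int\psi_q\,d\vth|\le3w/16$ for all $q\in\Q$. Parts (i)
and (ii) of Lemma~\ref{scorelem} give
\begin{equation}\label{sandwich}
\tw_q\le\vth(B(q,\e/3))+\frac w4,
\qquad\text{and}\qquad
\tw_q\ge\vth(\{p\})-\frac w4\quad\text{if $q$ covers $p$.}
\end{equation}
By the first inequality, each ball $B(q,\e/3)$ with $q\in P$ has weight at least $w/2$. These
balls are disjoint, so $|P|\le2/w$. Now let $p$ be heavy and let $q'\in\Q$ cover it. By the
second inequality, $q'$ is scanned in step A3. Hence some $q\in P$ has $\dtv(q,q')\le2\e/3$
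and $\tw_q\ge\tw_{q'}$. Since $\dtv(p,q')\le\dt\le\e/3$, we get $\dtv(p,q)\le\e$, and
\eqref{sandwich} gives the bounds on $\tw_q$.

With the candidates of Lemma~\ref{cands}(i), we have $N=n\ln n\cdot e^{O(S(m))}$, because
$S(m)\ge L\ge\ln2$. For fixed $w$ and $\e$ we use Lemma~\ref{cands}(ii) instead. Then
$|\Q|=n^{O(1)}$, $S(m)=O(1+n/m^2)$, and each call to $\score$ takes time $\poly(n)$.
\end{proofof}

\section{The one-dimensional problem: estimating the weight of the uniform distribution}
\label{onedim}
This section constructs the statistic used by $\score$. We denote the domain by $[n]$ and the
uniform distribution on it by $u$. The parameters $w$ and $\e$ play no role here. We write
$\E_p$ for expectation when the words are drawn from $p$.

\begin{theorem}\label{onedthm}
Let $m\le n$, $0<t_0\le m/24$ and $\eta>0$, and let $\ell$ be a positive integer. Put
\[
\beta=\frac{256\,\ell^2n}{\eta\,t_0^2},\qquad \gamma=\frac{81\,t_0^4}{m^2n}.
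\]
Algorithm~\ref{bdayalg} computes a number $Z$ from one $m$-snapshot in time $\poly(n,\ell)$.
There is a polynomial $\psi:\Dt^{n-1}\to[0,1]$ such that for every $p$:

\noindent (i) $\psi(p)\le4^{-\ell}+e^{-\eta n}$ if $\dtv(p,u)\ge4\sqrt\eta$;

\noindent (ii) $\psi(p)\ge1-\bigl(\frac{2\ell}\eta+\frac{t_0^2}n\bigr)\bigl(n\|p\|_2^2-1\bigr)$;

\noindent (iii) $\E_p[Z^2]\le e^{2\beta+2\gamma}$ and
$|\E_p[Z]-\psi(p)|\le2e^{2\beta+\gamma-m/4}$.
\end{theorem}

\subsection{Reducing to a single parameter}
The probability that $j$ words drawn from $p$ are distinct is $j!$ times the coefficient of
$t^j$ in $\prod_i(1+tp_i)$. The next lemma therefore says that the birthday problem for $p$
is a mixture of uniform birthday problems.

\begin{lemma}\label{birthday}
For every $p\in\Dt^{n-1}$ there is a random variable $R\in[n]$ such that, as polynomials in $t$,
\[
\prod_{i=1}^n(1+tp_i)=\E\bigl[(1+t/R)^R\bigr].
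\]
In particular, $\E[1/R]=\|p\|_2^2$.
\end{lemma}

\begin{proof}
Let $u_r$ be a uniform distribution on $r$ items. We must show that the vector of elementary
symmetric polynomials of $p$ lies in the convex hull of the corresponding vectors of
$u_1,\dots,u_n$. By the separation theorem, it suffices to show that every linear combination
$F$ of elementary symmetric polynomials attains its maximum over $\Dt^{n-1}$ at some $u_r$.

Take a maximizer $x$ with the fewest nonzero coordinates, and suppose that $x_i\ne x_j$ are
both nonzero. If we vary these two coordinates and keep their sum fixed, $F$ has the form
$a+b\,x_ix_j$. If $b>0$, averaging them increases $F$. If $b\le0$, merging them gives a
maximizer with fewer nonzero coordinates. Both are contradictions. The last statement of the
lemma follows by comparing the coefficients of $t^2$.
\end{proof}

For $\real t\ge0$ and $r\in[n]$, define
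\[
\Psi_p(t)=\frac{\prod_i(1+tp_i)}{(1+t/n)^n},\qquad
\Phi_r(t)=\frac{(1+t/r)^r}{(1+t/n)^n},\qquad
y_r(t)=\frac{(n-r)(n+t)}{r+t}.
\]
By Lemma~\ref{birthday}, $\Psi_p=\E[\Phi_R]$. Differentiation gives
\begin{equation}\label{odes}
\Phi_r'=-\frac{t\,y_r}{(n+t)^2}\,\Phi_r,\qquad y_r'=-\frac{y_r^2}{(n+t)^2}.
\end{equation}
Since $\Phi_r(0)=1$, for real $t\ge0$ we have
\begin{equation}\label{ranges}
0<\Phi_r(t)\le1,\qquad n-r\le y_r(t)\le n\Bigl(\frac nr-1\Bigr).
\end{equation}

\begin{lemma}\label{far}
If $\dtv(p,u)\ge4\sqrt\eta$, then $\Pr[\,n-R\le\eta n\,]\le e^{-\eta n}$.
\end{lemma}

\begin{proof}
We evaluate the identity $\Psi_p=\E[\Phi_R]$ at $t=n$. Let $a_i=(np_i-1)/2$, so that
$\Psi_p(n)=\prod_i(1+a_i)$ and $\sum_ia_i=0$. We have $\ln(1+a)\le a$ for all $a>-1$, and
$\ln(1+a)\le a-a^2/2$ for $-1<a<0$. By the Cauchy--Schwarz inequality,
\[
\ln\Psi_p(n)\le-\frac12\sum_{i:a_i<0}a_i^2
\le-\frac1{2n}\Bigl(\frac n2\,\dtv(p,u)\Bigr)^2\le-2\eta n .
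\]
On the other hand, \eqref{odes} gives
$-\ln\Phi_r(n)=\int_0^n\frac{t(n-r)}{(r+t)(n+t)}\,dt\le n-r$. Therefore
$e^{-\eta n}\Pr[n-R\le\eta n]\le\Psi_p(n)\le e^{-2\eta n}$.
\end{proof}

The equations \eqref{odes} give access to all powers of $y_R$. They imply that
$(y_r^j\Phi_r)'=-\frac{t+j}{(n+t)^2}\,y_r^{j+1}\Phi_r$, and the factor in front does not
depend on $r$. So if we define linear operators by
\[
\D_0f=f,\qquad (\D_{j+1}f)(t)=-\frac{(n+t)^2}{t+j}\,(\D_jf)'(t),
\]
then $\D_j\Phi_r=y_r^j\Phi_r$ for every $r$. Hence
\begin{equation}\label{powers}
\D_j\Psi_p=\E\bigl[y_R^j\,\Phi_R\bigr]\qquad\text{for all } j\ge0 .
\end{equation}
We combine these powers using a function that peaks at $y=0$. Let $\sinc x=(\sin x)/x$, and
set
\[
g(y)=\Bigl(\sinc\sqrt{4y/(\eta n)}\Bigr)^{2\ell}=\sum_{j\ge0}g_jy^j .
\]
We have $(\sinc x)^{2\ell}=\E[\cos(xU)]$, where $U$ is a sum of $2\ell$ independent variables
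uniform on $[-1,1]$. Also, $1-x^2/3\le(\sinc x)^2\le\min\{1,x^{-2}\}$ for real $x$. It follows
that $0\le g\le1$ on $[0,\infty)$, and that
\begin{equation}\label{gprops}
|g_j|\le\frac1{(2j)!}\Bigl(\frac{16\ell^2}{\eta n}\Bigr)^j,\qquad
1-g(y)\le\frac{2\ell y}{\eta n}\ \ \text{for } y\ge0,\qquad
g(y)\le4^{-\ell}\ \ \text{for } y\ge\eta n .
\end{equation}
The function promised by Theorem~\ref{onedthm} is
\begin{equation}\label{psidef}
\psi(p)=\sum_{j\ge0}g_j\,(\D_j\Psi_p)(t_0)=\E\bigl[g(y_R(t_0))\,\Phi_R(t_0)\bigr].
\end{equation}
The equality holds by \eqref{powers}, since $g$ is entire and $R$ takes finitely many values.
The first expression shows that $\psi$ is a linear combination of elementary symmetric
polynomials. The second shows that $0\le\psi\le1$.

\subsection{The estimator}
It remains to estimate $\Psi_p$ and its derivatives from a snapshot. We read a prefix of
Poisson length, which makes the counts of different words independent.

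\medskip\hrule
\begin{algorithm}\label{bdayalg}
Input: an $m$-snapshot over $[n]$, and parameters $\eta,\ell,t_0$.

\noindent Output: a real number $Z$.
\begin{itemize}
\item[B1.] Draw a Poisson variable $K$ with mean $m/4$. If $K>m$, return $Z=0$. Otherwise, let
$c_i$ be the number of occurrences of $i$ among the first $K$ words.
\item[B2.] With $s=4t/m$ and $\phi_c(t)=(1-s)^c+cs(1-s)^{c-1}$, define
\[
\hPsi(t)=\frac{e^t}{(1+t/n)^n}\prod_{i=1}^n\phi_{c_i}(t).
\]
\item[B3.] Return $Z=\sum_{j=0}^mg_j\,(\D_j\hPsi)(t_0)$.
\end{itemize}
\end{algorithm}
\hrule\medskip

Since $\phi_0=\phi_1=1$, only repeated words affect the product. Step B3 needs the Taylor
expansions of $g$ at $0$ and of $\hPsi$ at $t_0$ to order $m$. It can therefore be carried out
in polynomial time by manipulating truncated power series.

For the analysis, we extend the snapshot to an infinite sequence of samples from $p$, so that
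$\hPsi$ is defined even when $K>m$. The $c_i$ are then independent Poisson variables with
means $mp_i/4$ (Lemma~\ref{poisson}). For a complex random variable $Y$, write
$\|Y\|=(\E_p|Y|^2)^{1/2}$. The next two lemmas are proved in Section~\ref{deferred}.

\begin{lemma}\label{secmom}
For every $p$ and every complex $t$ with $|t-t_0|\le t_0/2$, we have $\E_p[\hPsi(t)]=\Psi_p(t)$
and $\|\hPsi(t)\|\le e^\gamma$.
\end{lemma}

\begin{lemma}\label{derivs}
For every $p$ and every $j\ge0$, the variable $Y_j=g_j\,(\D_j\hPsi)(t_0)$ has mean
$g_j\,(\D_j\Psi_p)(t_0)$, and $\|Y_j\|\le e^\gamma\beta^j/j!$.
\end{lemma}

\begin{proofof}{Theorem~\ref{onedthm}}
If $n-R>\eta n$, then $g(y_R(t_0))\le4^{-\ell}$ by \eqref{ranges} and \eqref{gprops}. So part (i)
follows from \eqref{psidef} and Lemma~\ref{far}.

For part (ii), \eqref{odes}, \eqref{ranges} and \eqref{gprops} give
\[
1-g(y_r(t_0))\le\frac{2\ell}\eta\Bigl(\frac nr-1\Bigr),\qquad
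1-\Phi_r(t_0)\le\int_0^{t_0}\frac{t\,y_r(t)}{(n+t)^2}\,dt\le\frac{t_0^2}n\Bigl(\frac nr-1\Bigr).
\]
Now use $1-ab\le(1-a)+(1-b)$ for $a,b\in[0,1]$, together with $\E[n/R-1]=n\|p\|_2^2-1$.

For part (iii), let $Y=\sum_{j\le m}Y_j$, so that $Z=Y\cdot\mathbf 1[K\le m]$. By
Lemma~\ref{derivs}, $\|Z\|\le\|Y\|\le e^{\beta+\gamma}$, and
\[
|\E_p[Y]-\psi(p)|\le e^\gamma\sum_{j>m}\frac{\beta^j}{j!}\le2^{-m}e^{2\beta+\gamma}.
\]
By Cauchy--Schwarz and Lemma~\ref{poisson},
$|\E_p[Z-Y]|\le\|Y\|\Pr[K>m]^{1/2}\le e^{\beta+\gamma-m/4}$. Adding the two errors completes
the proof.
\end{proofof}

\subsection{Proofs of Lemma~\ref{secmom} and Lemma~\ref{derivs}}\label{deferred}

\begin{proofof}{Lemma~\ref{secmom}}
On the given disc, $\real t\ge\frac{\sqrt3}2|t|$ and $|t|\le\frac32t_0\le m/16$, so
$|s|\le\frac14$. Put $b=4|t|^2/m$. Then $b\le|t|/4$ and $b\le9t_0^2/m$.

Let $x\ge0$, and let $c$ be Poisson with mean $a=mx/4$. From $\E[z^c]=e^{a(z-1)}$ and its
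derivative in $z$, we get $\E[\phi_c(t)]=e^{-tx}(1+tx)$. Multiplying over $x=p_1,\dots,p_n$
gives $\E_p[\hPsi(t)]=\Psi_p(t)$.

For the second moment, write $\phi_c(t)=(1-s)^c(1+c\zeta)$ with $\zeta=s/(1-s)$. Weighting the
law of $c$ by $|1-s|^{2c}$ gives $e^{a'-a}$ times the Poisson law with mean $a'=a|1-s|^2$. We
have $a'-a=(b-2\real t)x$, $a'\zeta=(t-b)x$ and $a'|\zeta|^2=bx$. Therefore
\[
\E|\phi_c(t)|^2=e^{a'-a}\bigl(|1+a'\zeta|^2+a'|\zeta|^2\bigr)=e^{(b-2\real t)x}\,H(x),
\qquad\text{where}\quad H(x)=|1+(t-b)x|^2+bx .
\]
Consequently,
\begin{equation}\label{product}
\|\hPsi(t)\|^2=e^b\,|1+t/n|^{-2n}\prod_{i=1}^nH(p_i).
\end{equation}

We claim that \eqref{product} is largest at $p=u$. Write $H(x)=1+h_1x+h_2x^2$. Then
$h_1=2\real t-b\ge(\sqrt3-\frac14)|t|\ge\sqrt2\,|t|$ and $h_2=|t-b|^2\le|t|^2$. So for $x\ge0$,
\[
H''H-(H')^2=2h_2-h_1^2-2h_1h_2x-2h_2^2x^2\le0 .
\]
Thus $\ln H$ is concave on $[0,\infty)$, and $\prod_iH(p_i)\le H(1/n)^n$.

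Finally, let $z=t/n$ and $\kappa=b/n$. Expanding gives
$H(1/n)=(1-\kappa)|1+z|^2+\kappa|z|^2+\kappa^2$. Since $|1+z|\ge1$,
\[
\frac{e^\kappa H(1/n)}{|1+z|^2}\le e^\kappa\bigl(1-\kappa+\kappa|z|^2+\kappa^2\bigr)
\le\exp\bigl(\kappa|z|^2+\kappa^2\bigr)\le\exp(2\kappa^2),
\]
where the last step uses $|z|^2=\kappa m/(4n)\le\kappa$. Raising this to the power $n$ yields
$\|\hPsi(t)\|^2\le e^{2b^2/n}\le e^{2\gamma}$.
\end{proofof}

\begin{proofof}{Lemma~\ref{derivs}}
The case $j=0$ is Lemma~\ref{secmom}, so fix $j\ge1$. For $l=0,\dots,j$, let $\Omega_l$ be the
closed disc about $t_0$ of radius $\frac{t_0}2(1-\frac lj)$, and let
$M_l=\sup_{t\in\Omega_l}\|(\D_l\hPsi)(t)\|$. For every outcome of the counts, $\D_l\hPsi$ is
analytic in the half-plane $\real t>0$.

For $t\in\Omega_{l+1}$, express $(\D_l\hPsi)'(t)$ by Cauchy's formula on the circle of radius
$t_0/(2j)$ about $t$, which lies in $\Omega_l$. Minkowski's inequality gives
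$\|(\D_l\hPsi)'(t)\|\le(2j/t_0)M_l$, and Fubini's theorem shows that this derivative commutes
with $\E_p$. On $\Omega_0$ we have $|n+t|\le2n$ and $|t+l|\ge t_0/2$. Hence
$M_{l+1}\le(16jn^2/t_0^2)M_l$. By induction from Lemma~\ref{secmom},
$\E_p[(\D_j\hPsi)(t_0)]=(\D_j\Psi_p)(t_0)$ and $M_j\le e^\gamma(16jn^2/t_0^2)^j$. Together with
\eqref{gprops} and $(2j)!\ge j!\,j^j$, this gives
$\|Y_j\|\le e^\gamma\beta^jj^j/(2j)!\le e^\gamma\beta^j/j!$.
\end{proofof}

\section{Lower bounds}\label{lbound}
We now show that the aperture in Theorem~\ref{mainthm}, and the exponent in its sample size,
are optimal up to constant factors. Both bounds are information-theoretic. They hold even if
the learner only has to decide whether the uniform distribution is heavy or has a light
neighborhood.

\begin{theorem}\label{lbthm}
There is an absolute constant $c>0$ such that the following hold.

\noindent
(i) If $m\le cm^*$, there are two mixture sources that have the same $m$-snapshot distribution
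and no common $(w,\e)$-summary.

\noindent
(ii) For every $m$, an algorithm that returns a $(w,\e)$-summary of every source with
probability at least $\frac23$ must use at least $\frac13e^{cS(m)}$ $m$-snapshots.
\end{theorem}

We assume that $n$ is even. Otherwise we leave one item unused, which changes $m^*$ and $S(m)$
by at most a constant factor. Let $u$ be the uniform distribution, and put $c_0=10^{-8}$ and
$\tht_0=c_0n/\e^2$. We call a source $\nu$ {\em remote} if $\nu(B(u,2\e))<w/2$.

The plan is to write $u^{\otimes m}$, exactly or approximately, as a signed combination of
snapshot distributions of remote sources, with coefficients of total size at most $1/w$.
Moving the negative terms to the other side then produces the two sources
(Lemma~\ref{pair}). The coefficients come from Lemma~\ref{extrap}, applied to one of two
families of sources that tend to $u$ as a parameter $\tht$ tends to infinity
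(Lemmas~\ref{dirichlet} and~\ref{paired}).

\begin{lemma}\label{pair}
Let $(\nu_\tht)_{\tht\in[a,b]}$ be a measurable family of remote sources. Let $\tau$ be a signed
measure on $[a,b]$ with $\tau([a,b])=1$ and $\|\tau\|\le1/w$. Then there are sources $\vth$ and
$\vth'$ with no common $(w,\e)$-summary such that
\[
\|D^\vth-D^{\vth'}\|_1\le\Bigl\|u^{\otimes m}-\int D^{\nu_\tht}\,d\tau(\tht)\Bigr\|_1 .
\]
\end{lemma}

\begin{proof}
Let $\tau=\tau_+-\tau_-$ be the Jordan decomposition, and let $M=\|\tau_+\|=1+\|\tau_-\|$. Then
$1\le M\le1/w$. Writing $\dt_u$ for the point mass at $u$, take
\[
\vth=\frac1M\Bigl(\dt_u+\int\nu_\tht\,d\tau_-\Bigr),\qquad
\vth'=\frac1M\int\nu_\tht\,d\tau_+ .
\]
The stated inequality holds because $M\ge1$. Since $u$ is heavy in $\vth$, every summary of
$\vth$ contains some $q\in B(u,\e)$. But $\vth'(B(q,\e))\le\vth'(B(u,2\e))<w/2$, so no summary
of $\vth'$ contains $q$.
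\end{proof}

\begin{lemma}\label{dirichlet}
For $\tht>0$, let $\nu_\tht$ be the Dirichlet distribution with all $n$ parameters equal to
$\tht/n$, and let $D_\tht=D^{\nu_\tht}$.

\noindent (i) If $\tht\le\tht_0$, then $\nu_\tht$ is remote.

\noindent (ii) Each entry of $D_\tht$ has the form $F(\tht)/\prod_{l=1}^{m-1}(\tht+l)$ with
$\deg F\le m-1$, and $D_\infty=u^{\otimes m}$.

\noindent (iii) For complex $\tht$ with $|\tht|\ge2m$, these rational functions satisfy
$\|D_\tht\|_1\le\exp(2m^2/|\tht|)$.
\end{lemma}

\begin{proof}
Let $a=\tht/n$. We generate $p\sim\nu_\tht$ by normalizing independent Gamma variables
$G_1,\dots,G_n$ of shape $a$ (Lemma~\ref{polya}). Suppose that $p\in B(u,2\e)$. Then at most
$n/4$ items have $|np_i-1|>16\e$. Hence at least $n/4$ of the $n/2$ pairs $(2i-1,2i)$ satisfy
\[
|\ln G_{2i}-\ln G_{2i-1}|\le\ln\frac{1+16\e}{1-16\e}\le40\e .
\]
The density of $\ln G_i$ at $x$ is $e^{ax-e^x}/\Gamma(a)$. This is at most
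$a^ae^{-a}/\Gamma(a)\le\sqrt{a/(2\pi)}$, by Stirling's lower bound on $\Gamma(a)$, which holds
for all $a>0$. So the pairs satisfy the displayed inequality independently, each with
probability at most $32\e\sqrt a\le32\sqrt{c_0}$. It follows that
$\nu_\tht(B(u,2\e))\le2^{n/2}(32\sqrt{c_0})^{n/4}\le e^{-n}<w/2$, which proves (i).

For $x\in[n]^m$, let $k_l$ be the number of occurrences of $x_{l+1}$ among $x_1,\dots,x_l$. By
Lemma~\ref{polya},
\[
D_\tht(x)=\prod_{l=0}^{m-1}\frac{\tht/n+k_l}{\tht+l}.
\]
The factor with $l=0$ equals $1/n$, and every factor tends to $1/n$ as $\tht\to\infty$. This
proves (ii). For (iii), sum the absolute values over $x_m$, then over $x_{m-1}$, and so on.
This gives
\[
\|D_\tht\|_1\le\prod_{l<m}\frac{|\tht|+l}{|\tht|-l}
\le\exp\Bigl(\sum_{l<m}\frac{3l}{|\tht|}\Bigr)\le\exp\Bigl(\frac{2m^2}{|\tht|}\Bigr). \qedhere
\]
\end{proof}

\begin{lemma}\label{paired}
For $\tht\ge n$, let $\nu_\tht$ be the following source. Draw $v\in\{-1,1\}^{n/2}$ uniformly,
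and give items $2i-1$ and $2i$ the probabilities $(1+\sigma v_i)/n$ and $(1-\sigma v_i)/n$,
where $\sigma^2=n/\tht$. If $\tht\le\tht_0$, then $\nu_\tht$ is remote. Moreover,
$D_\tht=D^{\nu_\tht}$ is a polynomial in $1/\tht$ with $D_\infty=u^{\otimes m}$, and
$\|D_\tht\|_1\le\exp(m^2n/|\tht|^2)$ for all complex $\tht\ne0$.
\end{lemma}

\begin{proof}
Every constituent is at distance $|\sigma|/2\ge\e/(2\sqrt{c_0})>2\e$ from $u$. Each entry of
$D_\tht$ is an even polynomial in $\sigma$, and hence a polynomial in $1/\tht$, with constant
term $n^{-m}$. Let $v'$ be an independent copy of $v$. For complex $\sigma$, Cauchy--Schwarz
gives
\[
\|D_\tht\|_1^2\le n^m\sum_x|D_\tht(x)|^2
=\E\Bigl[\Bigl(1+\frac{2|\sigma|^2\langle v,v'\rangle}n\Bigr)^m\Bigr]
\le\E\Bigl[\exp\Bigl(\frac{2m|\sigma|^2\langle v,v'\rangle}n\Bigr)\Bigr]
\le\exp\Bigl(\frac{m^2|\sigma|^4}n\Bigr).
\]
The middle inequality holds term by term, because all moments of $\langle v,v'\rangle$ are
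nonnegative. The last one uses $\cosh x\le e^{x^2/2}$.
\end{proof}

\begin{proofof}{Theorem~\ref{lbthm}}
For part (i), suppose that $8m^3\le c_0n\ld^2$; note that $c_0n\ld^2=\tht_0L^2$. Apply
Lemma~\ref{extrap} with the poles $-1,\dots,-(m-1)$ and the interval
$[\min\{1,\tht_0/2\},\tht_0]$. The resulting measure satisfies
\begin{equation}\label{taunorm}
\|\tau\|\le\exp\bigl(\sqrt{8m^3/\tht_0}\bigr)\le e^L=1/w .
\end{equation}
By Lemma~\ref{dirichlet}, the Dirichlet sources on this interval are remote, and
$\int D_\tht\,d\tau=u^{\otimes m}$. Lemma~\ref{pair} now gives the two sources.

For part (ii), we may assume that $8m^3>c_0n\ld^2$, since otherwise no algorithm exists. An
algorithm using $N$ snapshots distinguishes any two sources that have no common summary, with
error probability at most $\frac13$ on each. For any such pair, therefore,
\begin{equation}\label{twopoint}
N\cdot\dtv(D^\vth,D^{\vth'})\ge\tfrac13 .
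\end{equation}
First let $\vth'$ be the point mass at a vertex of the simplex, and let
$\vth=w\dt_u+(1-w)\vth'$. Then \eqref{twopoint} gives $N\ge\frac13e^L$. Next, put
$c_1=c_0/1000$ and
\[
d=\begin{cases}
\lfloor c_1n\ld^2/m^2\rfloor&\text{if } m^2\le n\ld,\\[2pt]
\lfloor c_1(n\ld^4/m^2)^{1/3}\rfloor&\text{if } m^2>n\ld .
\end{cases}
\]
In each case we have used the larger of the first two terms of $S(m)$, so $S(m)=O(d+L)$. If
$d<L$, the bound $N\ge\frac13e^L$ suffices. So assume that $d\ge L$; we will show that
$N\ge\frac13e^d$. Let
\[
\tht_1=\frac{\tht_0L^2}{16d^2}=\frac{c_0n\ld^2}{16d^2}\le\frac{\tht_0}{16}.
\]
We claim that one of our two families is defined on $[\tht_1,\tht_0]$ and satisfies
\begin{equation}\label{analytic}
\text{$D_\tht$ is analytic in $1/\tht$ and }\ \|D_\tht\|_1\le e^d
\qquad\text{for } |\tht|\ge e^{-3}\tht_1 .
\end{equation}
If $m^2\le n\ld$, we use Lemma~\ref{dirichlet}. Here $d\le8c_1m/c_0\le m$, so
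\[
e^{-3}\tht_1\ge\frac{c_0}{16e^3c_1}\cdot\frac{m^2}d\ge\frac{2m^2}d\ge2m,
\]
and \eqref{analytic} follows from part (iii) of that lemma. If $m^2>n\ld$, we use
Lemma~\ref{paired}. Here $d\le c_1\ld$, so $\tht_1\ge n$, and \eqref{analytic} follows from
\[
\frac{m^2n}{(e^{-3}\tht_1)^2}=\frac{256e^6}{c_0^2}\cdot\frac{m^2d^3}{n\ld^4}\cdot d
\le\frac{256e^6c_1^3}{c_0^2}\,d\le d .
\]

Let $A_\tht$ be the Taylor polynomial of $D_\tht$ of degree $d$ in the variable $1/\tht$, so
that $A_\infty=u^{\otimes m}$. By \eqref{analytic} and Cauchy's estimates, for all
$\tht\ge\tht_1$,
\[
\|D_\tht-A_\tht\|_1\le e^d\sum_{j>d}e^{-3j}\le e^{-2d}.
\]
Apply Lemma~\ref{extrap} on $[\tht_1,\tht_0]$ with $d$ poles at $0$. This gives a measure $\tau$
with $\int A_\tht\,d\tau=u^{\otimes m}$ and
$\|\tau\|\le\exp\bigl(2d\sqrt{\tht_1/(\tht_0-\tht_1)}\bigr)\le e^L$. Hence
\[
\Bigl\|u^{\otimes m}-\int D_\tht\,d\tau\Bigr\|_1\le e^{L-2d}\le e^{-d}.
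\]
Lemma~\ref{pair} and \eqref{twopoint} now give $N\ge\frac13e^d$.
\end{proofof}

\begin{remark}
By \eqref{taunorm}, the weight of $u$ in the first source of part (i) is at least
$\exp(-\sqrt{8m^3/\tht_0})$. This tends to $1$ when $m=o((n/\e^2)^{1/3})$, whereas the second
source gives $B(u,2\e)$ weight at most $e^{-n}$. Also, by Carath\'eodory's theorem, any source
can be replaced by a finitely supported one with the same $m$-snapshot distribution and the
same weights on $\{u\}$ and $B(u,2\e)$. So Theorem~\ref{lbthm} holds for the $k$-mixture sources
of~\cite{RSS14} when $k$ is unrestricted.
\end{remark}

\begin{thebibliography}{99}
\small

\bibitem{AS04} S.~Aaronson and Y.~Shi. Quantum lower bounds for the collision and the element
distinctness problems. {\em J. ACM}, 51(4), 2004.

\bibitem{BRS11} B.~Barak, P.~Raghavendra, and D.~Steurer. Rounding semidefinite programming
hierarchies via global correlation. In {\em Proc. FOCS}, 2011.

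\bibitem{BBCMW01} R.~Beals, H.~Buhrman, R.~Cleve, M.~Mosca, and R.~de~Wolf. Quantum lower bounds
by polynomials. {\em J. ACM}, 48(4), 2001.

\bibitem{BHT98} G.~Brassard, P.~H{\o}yer, and A.~Tapp. Quantum cryptanalysis of hash and
claw-free functions. In {\em Proc. LATIN}, 1998.

\bibitem{BHH11} S.~Bravyi, A.~Harrow, and A.~Hassidim. Quantum algorithms for testing properties
of distributions. {\em IEEE Trans. Inform. Theory}, 57(6), 2011.

\bibitem{CKO24} C.~Canonne, R.~Kothari, and R.~O'Donnell. Uniformity testing when you have the
source code. arXiv preprint, 2024.

\bibitem{CFMW10} S.~Chakraborty, E.~Fischer, A.~Matsliah, and R.~de~Wolf. New results on quantum
property testing. In {\em Proc. FSTTCS}, 2010.

\bibitem{CSV17} M.~Charikar, J.~Steinhardt, and G.~Valiant. Learning from untrusted data. In
{\em Proc. STOC}, 2017.

\bibitem{CDHNSY25} X.~Chen, A.~De, Y.~Huang, S.~Nadimpalli, R.~Servedio, and T.~Yang.
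Model-agnostic distribution recovery in high dimension via Fourier measurements.
arXiv:2511.07846, 2025.

\bibitem{DGPP18} I.~Diakonikolas, T.~Gouleakis, J.~Peebles, and E.~Price. Sample-optimal identity
testing with high probability. In {\em Proc. ICALP}, 2018.

\bibitem{FL23} Z.~Fan and J.~Li. Efficient algorithms for sparse moment problems without
separation. In {\em Proc. COLT}, 2023. arXiv:2207.13008.

\bibitem{Gol16} O.~Goldreich. The uniform distribution is complete with respect to testing
identity to a fixed distribution. ECCC report TR16-015, 2016.

\bibitem{GMSR20} S.~Gordon, B.~Mazaheri, L.~Schulman, and Y.~Rabani. The sparse Hausdorff moment
problem, with application to topic models. arXiv preprint, 2020.

\bibitem{Kei67} J.~Keilson. On global extrema for a class of symmetric functions.
{\em J. Math. Anal. Appl.}, 18, 1967.

\bibitem{Kut05} S.~Kutin. Quantum lower bound for the collision problem with small range.
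{\em Theory of Computing}, 1, 2005.

\bibitem{LRSS15} J.~Li, Y.~Rabani, L.~Schulman, and C.~Swamy. Learning arbitrary statistical
mixtures of discrete distributions. In {\em Proc. STOC}, 2015. arXiv:1504.02526.

\bibitem{MKE05} R.~Madsen, D.~Kauchak, and C.~Elkan. Modeling word burstiness using the Dirichlet
distribution. In {\em Proc. ICML}, 2005.

\bibitem{Pan08} L.~Paninski. A coincidence-based test for uniformity given very sparsely sampled
discrete data. {\em IEEE Trans. Inform. Theory}, 54(10), 2008.

\bibitem{QV18} M.~Qiao and G.~Valiant. Learning discrete distributions from untrusted batches. In
{\em Proc. ITCS}, 2018. arXiv:1711.08113.

\bibitem{RSS14} Y.~Rabani, L.~Schulman, and C.~Swamy. Learning mixtures of arbitrary
distributions over large discrete domains. In {\em Proc. ITCS}, 2014. arXiv:1212.1527.

\bibitem{VS22} R.~Vandermeulen and R.~Saitenmacher. Generalized identifiability bounds for
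mixture models with grouped samples. arXiv:2207.11164, 2022.

\bibitem{VS19} R.~Vandermeulen and C.~Scott. An operator theoretic approach to nonparametric
mixture models. {\em Ann. Statist.}, 47(5), 2019.

\bibitem{WY20} Y.~Wu and P.~Yang. Polynomial methods in statistical inference: theory and
practice. {\em Found. Trends Commun. Inf. Theory}, 17(4), 2020.

\bibitem{Zha12} M.~Zhandry. How to construct quantum random functions. In {\em Proc. FOCS}, 2012.

\end{thebibliography}

\appendix

\section{Probability background}\label{probinfo}
The following facts are standard.

\begin{lemma}[Chernoff bound]\label{chernoff}
Let $\tilde\pi$ be the frequency of an event of probability $\pi$ in $N$ independent trials.
For $0<\xi\le1$, we have $\Pr[\,|\tilde\pi-\pi|>\xi\pi\,]\le2e^{-\xi^2\pi N/3}$.
\end{lemma}

\begin{lemma}[Median of means]\label{mom}
Let $X$ be a real random variable with $\E[X^2]\le V$, and let $0<\xi\le\sqrt V$ and
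$0<\rho\le\frac12$. Take $O(\ln(1/\rho))$ groups, each consisting of $O(V/\xi^2)$ independent
copies of $X$. With probability at least $1-\rho$, the median of the group averages is within
$\xi$ of $\E[X]$.
\end{lemma}

\begin{lemma}[Poissonization]\label{poisson}
Let $K$ be Poisson with mean $m/4$. In $K$ independent draws from $p$, the counts of the items
are independent Poisson variables with means $mp_i/4$. Also,
$\Pr[K>m]\le4^{-m}\E[4^K]\le e^{-m/2}$.
\end{lemma}

\begin{lemma}[Dirichlet distributions and the P\'olya urn]\label{polya}
If $G_1,\dots,G_n$ are independent Gamma variables of shape $a$ and scale $1$, then the vector
$p$ with $p_i=G_i/\sum_jG_j$ has the Dirichlet distribution with all parameters equal to $a$.
In a snapshot from this source, given that $i$ occurs $k$ times among the first $l$ words, the
next word is $i$ with probability $(a+k)/(na+l)$.
\end{lemma}

\end{document}
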